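# Greedy Scheduling Beyond One Half in Ad Hoc Wireless Networks with Independent Gumbel-Type Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under primary interference, scheduling the locally heaviest links is guaranteed to support half of the capacity region, and with fixed channels no larger fraction can be guaranteed. We prove that channel variation removes this barrier. The setting is link-price scheduling, with single-hop traffic or fixed routes, and with fading that is independent across links and slots. Arrivals are bounded but may be arbitrarily correlated.**

**We first consider Rayleigh, Rician, Nakagami and log-normal fading, and more generally any continuous unbounded law in the Gumbel domain of attraction. Suppose that the degree bound Δ is large and that no link needs more than an O(1/Δ) share of the airtime. Then the unmodified greedy scheduler supports 85% of the fading capacity region on every topology. We next consider Gumbel fluctuations of the log-capacity, of arbitrarily small depth. Here greedy scheduling supports node loads below 0.56 on every graph, below 0.72 on bipartite graphs, and below 0.85 when every link load is small. These constants do not depend on the depth, even though the worst-case fraction of the maximum weight collected in a slot tends to one half as the depth vanishes.**

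## I. Introduction

Dual decomposition leaves the link layer of a wireless network with a maximum weight matching problem in every slot. Chen, Low, Chiang and Doyle [4] replaced the exact solution with a distributed greedy one. The worst-case guarantee for this substitution is one half. Their simulations did much better, and the loss became very small once the channels were allowed to vary. They closed by asking for a formal account of why channel variation mitigates a suboptimal layer.

Two facts make such an account difficult. First, one half is the true worst case for fixed channels. It is approached by regular bipartite networks of large degree in which all links carry the same load.

Second, weak fading does not improve the worst-case weight of the greedy schedule. Take a path of three links with weights $1,\,1+\delta,\,1$. Under sufficiently weak fading the scheduler almost always chooses the middle link, and collects about half of the maximum weight. The usual argument, which converts a weight ratio into a throughput ratio, therefore yields nothing in this limit.

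We show that throughput nevertheless improves by an absolute constant. Our results concern link prices and independent fading.

- **Dense networks (Theorem 4).** Suppose the fading is of Gumbel type, which includes the standard fading laws with Shannon rates. Suppose also that the degree bound $\Delta$ is large and each link needs an $O(1/\Delta)$ share of the airtime. Then greedy scheduling supports 85% of the capacity region. The comparison is with the best centralized scheduler, including its multiuser diversity gain.
- **Arbitrary networks (Theorem 5).** Under Gumbel fluctuations of the log-capacity, however weak, greedy scheduling supports every node load below 0.56. The constant is 0.72 for bipartite networks and 0.85 for networks with small link loads. The worst-case throughput is thus discontinuous at zero fading depth.

The explanation is that the random greedy schedule approximates a weighted *proportionally fair* allocation, whose weights are a high power of the prices. Proportional fairness suffices for stability. We construct approximate Lagrange multipliers for it by running the greedy algorithm on the network with one node deleted.

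We also obtain a max-min guarantee under congestion control with weak fading, and the constants of Theorem 5 for fixed channels with randomized weights. The results do not cover finite-state channels or differential-backlog routing, both of which appear in [4].

## II. Related work

The distributed form of the greedy algorithm is due to Hoepman [11]. Its guarantee of one half follows from Lin and Shroff [14], and the corresponding result for maximal matchings in switches is in [5]. Dimakis and Walrand [7] introduced local pooling. They also showed that independent arrival noise restores stability on certain graphs, such as the six-cycle. The idea that noise can break up harmful ties is theirs. Joo, Lin and Shroff [12] identified the efficiency for fixed channels with the local pooling factor, and bounded it below by $\Delta/(2\Delta-1)$. Birand et al. [2] studied this factor by graph-theoretic methods.

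The closest work is by Reddy, Sanghavi and Shakkottai [15]. They define a fading local pooling factor, show that it is exact when channel states are ordered adversarially in time, and give small examples in which fading helps or hurts. Sridharan and Koksal [17] analyze a different greedy scheduler, with one virtual queue per network channel state. They note that only one half is known for the ordinary scheduler under fading. We know of no earlier guarantee for it that exceeds one half by a constant uniformly over topologies. Other distributed algorithms approach full capacity when channels are fixed [16].

Greedy matching in uniformly random edge order has worst-case ratio one half [8]. Randomizing by vertices does better [1], and a vertex-based perturbation achieves 0.5014 for edge weights [18]. Queue-proportional sampling has a throughput guarantee of one half [10].

We borrow three devices. The Lyapunov function has the load-normalized form that Bonald and Massoulié [3] used for bandwidth sharing. The alternating-path comparison in Lemma 10 is standard in the analysis of greedy matching [13], [18]. Constructing node multipliers from a random run follows the randomized primal-dual method [6]. The multipliers themselves, and the inequalities that they certify (Theorems 7 and 8), are the new ingredients.

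## III. Model

### A. Channels and Rate Region

The network is a finite simple graph $G=(N,L)$. Under primary interference, the links active in a slot must form a matching. Link $l$ has capacity $c_l(t)>0$ in slot $t$. Capacities have finite means, are independent across links, and are i.i.d. over time. Except when channels are said to be fixed, their distributions are continuous.

The capacity region $\overline\Pi$ consists of the vectors $\lambda\ge0$ for which some rule, possibly randomized, chooses a matching $M$ from the channel state with $\lambda_l\le E[c_l\mathbf 1\{l\in M\}]$ for all $l$. Given reference rates $b_l>0$, define the *node load*

$$\Lambda(\lambda)=\max_{v\in N}\sum_{l\ni v}\lambda_l/b_l .$$

Since $c_l\le b_l+(c_l-b_l)^+$, every $\lambda\in\overline\Pi$ satisfies

$$\Lambda(\lambda)\le 1+\max_v\sum_{l\ni v}E(c_l-b_l)^+/b_l. \tag{1}$$

### B. Traffic and Scheduling

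Let $a_l(t)\in[0,a_{\max}]$ be the traffic offered to link $l$, where $a_{\max}$ is any finite constant. Let $\mathcal F_t$ be the history before slot $t$. The channel state $c(t)$ is independent of $\mathcal F_t$. The traffic has *rate at most* $\lambda$ if $E[a_l(t)\mid\mathcal F_t]\le\lambda_l$ for all $l$ and $t$. Arrivals may be correlated with each other and with the current channel state.

*Algorithm 1: Greedy Scheduling with Link Prices*

In slot $t$:

1) Give link $l$ the weight $p_l(t)c_l(t)$.

2) Scan the links of positive weight in decreasing order of weight. Add a link to $M(t)$ if both of its endpoints are still free.

3) With stepsize $\gamma>0$, set
$$p_l(t+1)=\big[p_l(t)+\gamma\big(a_l(t)-c_l(t)\mathbf 1\{l\in M(t)\}\big)\big]^+ .$$

Step 2 produces the same matching as the distributed selection of locally heaviest links [11]. For single-hop traffic, $p_l/\gamma$ is the queue length. For fixed routes, $a_l$ is the sum of the rates of the sources that use $l$, as in [4, Section VI-C].

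We say that the algorithm *supports* $\lambda$ if

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_lE\,p_l(t)<\infty$$

for every stepsize, every initial price vector and all traffic of rate at most $\lambda$.

### C. The Barrier for Fixed Channels

We record the baseline for comparison and claim no novelty for it. The traffic pattern is of the kind used in [12].

*Proposition 1:* For every $\Delta\ge2$ there is a $\Delta$-regular bipartite network with fixed unit capacities in which the uniform rate $1/\Delta$ is feasible, but Algorithm 1 supports no uniform rate above $1/(2\Delta-1)$.

*Proof:* The nodes are the subsets of $\{1,\dots,2\Delta-1\}$ of sizes $\Delta-1$ and $\Delta$, joined by inclusion. This graph is $\Delta$-regular and bipartite, so it splits into $\Delta$ perfect matchings.

Let $M_i$ consist of the links that add the element $i$. These $2\Delta-1$ matchings partition $L$. Each is maximal, because its unmatched small sets contain $i$ and its unmatched large sets do not.

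In each slot, choose $i$ uniformly and offer one packet to every link of $M_i$. With a small probability $\delta>0$, also offer one packet to every link. Starting from zero, the price vector always has the form $\gamma(n\mathbf 1+\mathbf 1_{M_i})$ after the first slot, and the algorithm then serves exactly $M_i$. Hence $n$ grows at rate $\delta$. ■

## IV. Greedy scheduling with time-varying channels

### A. Dense Networks

A link that transmits in about one slot out of $\Delta$ should do so near the upper $1/\Delta$-quantile of its capacity. We need an assumption only on that part of the distribution.

*Definition 2:* The channels are *$(\Delta,\eta)$-regular*, with reference rates $b_l$, if there is a $\sigma\in(0,\eta]$ such that every link satisfies

$$\big|\Delta\,P(c_l>b_lt^{-\sigma})-t\big|\le\eta\quad\text{for }0<t\le1/\eta, \tag{2}$$

$$\Delta\,E(c_l-b_l)^+\le\eta\, b_l. \tag{3}$$

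*Lemma 3:* Let the power gains $g_l$ be independent copies of a positive, continuous, unbounded variable $g$ in the Gumbel maximum domain of attraction. Let either $c_l=\nu_lg_l$ with arbitrary $\nu_l>0$, or $c_l=\ln(1+\nu_lg_l)$ with all $\nu_l$ in a fixed compact subinterval of $(0,\infty)$. Let $b_l$ be an upper $1/\Delta$-quantile of $c_l$. Then, for every $\eta\in(0,1)$, the channels are $(\Delta,\eta)$-regular for all $\Delta\ge\Delta_0$. The threshold $\Delta_0$ depends only on $\eta$, the law of $g$ and the interval.

*Proof:* Let $P(g>q)=1/\Delta$ and $a=E[g-q\mid g>q]$. Membership in the Gumbel domain implies that, as $\Delta\to\infty$, we have $a/q\to0$ and $\Delta P(g>q+az)\to e^{-z}$ locally uniformly in $z$ [9, Section 3.3].

Both rate functions are concave and vanish at zero. Thus $(c_l-b_l)^+\le b_l(g_l-q)^+/q$, which gives (3).

Take $\sigma=a/q$ for linear rates and $\sigma=a/(q\ln q)$ for Shannon rates. In the second case $b_l/\ln q\to1$ uniformly in $l$. In both cases, inverting the rate function shows that $c_l>b_lt^{-\sigma}$ is equivalent to

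$$g_l>q-(1+o(1))\,a\ln t,$$

uniformly in $l$ and in $t\in[\eta/2,1/\eta]$. So the left side of (2) tends to zero uniformly on that interval. Smaller $t$ are covered by monotonicity. ■

The power gains of Rayleigh, Rician, Nakagami and log-normal fading all meet the hypothesis of Lemma 3.

*Theorem 4:* For every $C\ge1$ there is an $\eta>0$ with the following property. Let $G$ be any network of maximum degree at most $\Delta$ with $(\Delta,\eta)$-regular channels. Then Algorithm 1 supports every $\lambda$ such that

$$\lambda\in0.85\,\overline\Pi\qquad\text{and}\qquad\lambda_l\le Cb_l/\Delta\ \text{ for all } l .$$

The first condition may be replaced by $\Lambda(\lambda)\le0.851$.

The constant $\eta$ depends on neither the number of nodes nor the topology. The second condition says that no link needs more than $C/\Delta$ of the airtime at its reference rate. The unstable traffic of Proposition 1 meets it with $C=1$, so this condition alone does not explain the improvement.

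### B. Arbitrary Networks with Weak Fading

Now let $b_l>0$ be arbitrary nominal capacities, and let

$$c_l=b_l\,X_l^{-\sigma}/\Gamma(1-\sigma),\qquad0<\sigma<1, \tag{4}$$

where the $X_l$ are independent exponential variables of mean one. Then $Ec_l=b_l$, and $\ln c_l$ has a Gumbel distribution of scale $\sigma$. We call $\sigma$ the *depth* of the fading.

*Theorem 5:* Under (4), for every depth $\sigma$, Algorithm 1 supports every $\lambda$ with $\Lambda(\lambda)<\beta$, where

(a) $\beta=0.56$ for every network;

(b) $\beta=0.72$ for every bipartite network;

(c) $\beta=0.85$ for every network, provided that $\lambda_l/b_l\le\eta_1$ for all $l$, where $\eta_1>0$ is an absolute constant.

By (1), the largest node load in $\overline\Pi$ tends to one as $\sigma\to0$ in a fixed network. In that limit the three constants are therefore also fractions of the capacity region. At $\sigma=0$, Proposition 1 rules out any constant above $1/2$ in all three cases. The triangle shows that no scheduler can achieve a depth-independent constant above $2/3$ in (a).

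## V. Stability analysis

### A. A Drift Condition

*Lemma 6:* Let $\alpha\ge1$, $x_l>0$, $\beta>\beta'\ge0$ and $\pi\ge0$. Put $\rho_l=(p_lb_l)^\alpha/x_l$. Suppose that, at every price vector,

$$\sum_l\rho_l\,E[c_l\mathbf 1\{l\in M\}]/b_l\ \ge\ \beta\sum_l\rho_lx_l. \tag{5}$$

Suppose also that $E[a_l(t)\mid\mathcal F_t]\le\beta'b_lx_l$ whenever $p_l(t)b_l>\pi$. Then

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_lE\,(p_l(t)b_l)^\alpha\le C_1\pi^\alpha+C_2\gamma^\alpha, \tag{6}$$

where $C_1=\frac{3a_{\max}}{\beta-\beta'}\sum_l\frac1{x_lb_l}$ and $C_2<\infty$ does not depend on $\gamma$.

*Proof:* Let $\delta=(\beta-\beta')/3$ and

$$V(p)=\sum_l\frac{(p_lb_l)^{\alpha+1}}{(\alpha+1)x_lb_l^2},\qquad\text{so that}\quad\frac{\partial V}{\partial p_l}=\frac{\rho_l}{b_l}.$$

Choose $B$ such that $E(c_l-B)^+\le\delta b_lx_l$ for all $l$. Capping the service at $B$ in the price update can only increase $V(p(t+1))$. It reduces the left side of (5) by at most $\delta\sum_l\rho_lx_l$.

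The capped increments are $O(\gamma)$. The remainder in the first-order expansion of $V([\,\cdot\,]^+)$ is therefore

$$O(\gamma^2)\sum_l(p_lb_l+\gamma)^{\alpha-1}\le\gamma\delta\sum_l(p_lb_l)^\alpha+O(\gamma^{\alpha+1}).$$

Arrivals at links with $p_lb_l\le\pi$ contribute at most $\gamma\delta C_1\pi^\alpha$ to the first-order term. Since $\rho_lx_l=(p_lb_l)^\alpha$, we obtain

$$E[V(p(t+1))-V(p(t))\mid\mathcal F_t]\le\gamma\delta\Big(-\sum_l(p_l(t)b_l)^\alpha+C_1\pi^\alpha+C_2\gamma^\alpha\Big).$$

Take expectations and sum over $t$. ■

### B. Two Inequalities for Random Greedy Matchings

It is convenient to give each link a *clock* $T_l>0$ and to scan the links in increasing order of their clocks. Let $M$ be the resulting greedy matching. A *fractional matching* here is a vector $x>0$ with $\sum_{l\ni v}x_l\le1$ at every node. The following two theorems are proved in the Appendix.

*Theorem 7:* There are absolute constants $J\ge1$ and $\eta_0>0$ with the following property. Let $x$ be a fractional matching with all $x_l\le\eta_0$, and let $\rho_l>0$ be arbitrary. Suppose that the clocks are independent, have continuous distributions, and satisfy

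$$|P(\rho_lT_l\le t)-x_lt|\le\eta_0x_l\quad\text{for }0\le t\le J. \tag{7}$$

Then

$$E\sum_{l\in M}\min\{\rho_l,J/T_l\}\ \ge\ 0.853\sum_l\rho_lx_l .$$

*Theorem 8:* Let $x$ be any fractional matching and let $\rho_l>0$ be arbitrary. If the clocks are independent and exponential with rates $x_l\rho_l$, then

$$\sum_l\rho_lP(l\in M)\ \ge\ \beta\sum_l\rho_lx_l,$$

with $\beta=0.56$ on every graph and $\beta=0.72$ on bipartite graphs.

An exactly proportionally fair allocation under the node constraints, with weights $x_l\rho_l$, would satisfy the last inequality with $\beta=1$.

### C. Proofs of the Throughput Bounds

Links of price zero are never scheduled and contribute nothing to (5), so we delete them when verifying it.

*Proof of Theorem 4:* If $\eta\le10^{-3}$, then (1) and (3) show that $\lambda\in0.85\,\overline\Pi$ implies $\Lambda(\lambda)\le0.851$. Set

$$\beta'=0.852,\qquad x_l=\frac{\lambda_l/b_l+10^{-3}/\Delta}{\beta'} .$$

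Then $x$ is a fractional matching, $\lambda_l\le\beta'b_lx_l$, and $10^{-3}\le\Delta x_l\le2C$. Taking $t=1/\eta$ in (2) gives $\Delta\ge1/\eta-\eta$. Hence $x_l\le\eta_0$ when $\eta$ is small.

Let $\alpha=1/\sigma$, let $\rho_l$ be as in Lemma 6, and put $T_l=(p_lc_l)^{-\alpha}/\Delta$. Algorithm 1 scans the links in increasing order of $T_l$, and

$$c_l/b_l=(\Delta x_l\,\rho_lT_l)^{-\sigma}.$$

By (2), $P(\rho_lT_l\le t)$ differs from $x_lt$ by at most $\eta/\Delta\le10^3\eta x_l$ for $t\le1/(2C\eta)$. So (7) holds when $\eta$ is small.

Since $\sigma\le1$, considering the cases $\rho_lT_l\le J$ and $\rho_lT_l>J$ separately gives

$$\rho_lc_l/b_l\ge(2CJ)^{-\sigma}\min\{\rho_l,J/T_l\}.$$

Theorem 7 now yields (5) with $\beta=0.853\,(2CJ)^{-\eta}$. This exceeds $\beta'$ when $\eta$ is small, and all requirements on $\eta$ depend only on $C$. Apply Lemma 6 with $\pi=0$. ■

*Proof of Theorem 5:* Choose $\beta'$ with $\Lambda(\lambda)<\beta'<\beta$, and with $\beta'>0.8$ in case (c). Let $x_l$ exceed $\lambda_l/(\beta'b_l)$ by a positive amount so small that $x$ is a fractional matching. Put $\alpha=1/\sigma$. The algorithm scans the links in increasing order of $T_l=X_l/(p_lb_l)^\alpha$, which is exponential with rate $x_l\rho_l$.

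Given the other clocks, both $c_l$ and $\mathbf 1\{l\in M\}$ are nonincreasing in $X_l$. They are therefore positively correlated, and $E[c_l\mathbf 1\{l\in M\}]\ge b_lP(l\in M)$. In cases (a) and (b), Theorem 8 gives (5).

In case (c), take $\eta_1=\eta_0/(2J^2)$, so that we can arrange $x_l\le\eta_0/J^2$. Then (7) follows from $|1-e^{-z}-z|\le z^2/2$, and Theorem 7 gives (5). In all three cases, Lemma 6 with $\pi=0$ completes the proof. ■

## VI. Extensions and Variations

### A. Congestion Control

Suppose that source $s$ has a fixed route $L_s$ and sends at rate $d_s(\sum_{l\in L_s}p_l)$. Assume that $d_s\ge0$ is bounded, continuous and nonincreasing. Utility maximization with a peak rate gives demand functions of this kind.

*Corollary 9:* Assume (4). Let $\pi>0$ be such that the vector $\lambda_l=\sum_{s:\,l\in L_s}d_s(\pi/b_l)$ satisfies one of the conditions of Theorem 5. For every $\varepsilon>0$, if first $\sigma$ and then $\gamma$ are chosen small enough, the lower limit of the expected average rate of each source $s$ is at least

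$$d_s\Big(\pi\sum_{l\in L_s}1/b_l\Big)-\varepsilon .$$

*Proof:* When $p_lb_l>\pi$, the traffic offered to $l$ is at most $\lambda_l$. So (6) holds, and $C_1$ does not depend on $\sigma$. For $\pi'>\pi$, the long-run expected fraction of slots with $\max_lp_lb_l>\pi'$ is at most

$$C_1(\pi/\pi')^{1/\sigma}+C_2(\gamma/\pi')^{1/\sigma}.$$

Take $\pi'$ close to $\pi$, then $\sigma$ small, then $\gamma$ small. ■

For example, let each link carry one single-hop flow with utility $\omega_l\log(\cdot)$ and peak rate at least $b_l$. Put $\Omega=\max_v\sum_{l\ni v}\omega_l$. In the limit, each flow receives at least $\beta\,\omega_lb_l/\Omega$, with $\beta$ as in case (a) or (b). At the nominal capacities, no scheduler can give every flow more than $\omega_lb_l/\Omega$. The joint design thus attains the fraction $\beta$ of the weighted max-min value.

### B. Fixed Channels with Randomized Weights

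When the channels are fixed at $b_l$, each link can multiply its own weight by a fresh $X_l^{-\sigma}$, for any common $\sigma\in(0,1]$. The proof of Theorem 5 applies unchanged, now with $E[c_l\mathbf 1\{l\in M\}]=b_lP(l\in M)$.

With unit capacities and $\sigma=1$, this rule builds a maximal matching by sampling available links in proportion to their queue lengths. In an input-queued switch it supports every load below 72%. The guarantees in [5], [10] are 50%.

## VII. Conclusions

Under independent Gumbel-type fading, greedy scheduling with link prices exceeds its fixed-channel guarantee by an absolute constant. This holds in dense networks with small airtime shares, and on all graphs under the weak fading model (4). The gain comes from approximate proportional fairness, which the weight of a single schedule does not reveal.

Several questions remain. We do not claim that the three constants are optimal. The thresholds $\eta$ and $\eta_1$ produced by the proofs are very small, so Theorems 4 and 5(c) are asymptotic statements. Finite-state fading lies outside Definition 2. Finally, differential-backlog routing would need a different Lyapunov function, and we make no claim for it.

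## References

[1] J. Aronson, M. Dyer, A. Frieze and S. Suen, Randomized greedy matching II, *Random Structures and Algorithms*, 1995.

[2] B. Birand, M. Chudnovsky, B. Ries, P. Seymour, G. Zussman and Y. Zwols, Analyzing the performance of greedy maximal scheduling via local pooling and graph theory, *Proc. IEEE Infocom*, 2010.

[3] T. Bonald and L. Massoulié, Impact of fairness on Internet performance, *Proc. ACM Sigmetrics*, 2001.

[4] L. Chen, S. H. Low, M. Chiang and J. C. Doyle, Cross-layer congestion control, routing and scheduling design in ad hoc wireless networks, *Proc. IEEE Infocom*, 2006.

[5] J. G. Dai and B. Prabhakar, The throughput of data switches with and without speedup, *Proc. IEEE Infocom*, 2000.

[6] N. Devanur, K. Jain and R. Kleinberg, Randomized primal-dual analysis of RANKING for online bipartite matching, *Proc. SODA*, 2013.

[7] A. Dimakis and J. Walrand, Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits, *Adv. Appl. Probab.*, 38(2):505-521, 2006.

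[8] M. Dyer and A. Frieze, Randomized greedy matching, *Random Structures and Algorithms*, 1991.

[9] P. Embrechts, C. Klüppelberg and T. Mikosch, *Modelling Extremal Events*, Springer, 1997.

[10] L. Gong, J. Xu, L. Liu and S. T. Maguluri, QPS-r: A cost-effective crossbar scheduling algorithm and its stability and delay analysis, arXiv:1905.05392.

[11] J.-H. Hoepman, Simple distributed weighted matchings, arXiv:cs/0410047.

[12] C. Joo, X. Lin and N. B. Shroff, Greedy maximal matching: performance limits for arbitrary network graphs under the node-exclusive interference model, *IEEE Trans. Automatic Control*, 54(12):2734-2744, 2009.

[13] R. Karp, U. Vazirani and V. Vazirani, An optimal algorithm for on-line bipartite matching, *Proc. STOC*, 1990.

[14] X. Lin and N. B. Shroff, The impact of imperfect scheduling on cross-layer congestion control in wireless networks, *IEEE/ACM Trans. Networking*, 14(2):302-315, 2006.

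[15] A. A. Reddy, S. Sanghavi and S. Shakkottai, On the effect of channel fading on greedy scheduling, *Proc. IEEE Infocom*, 2012; arXiv:1203.1997.

[16] S. Sanghavi, L. Bui and R. Srikant, Distributed link scheduling with constant overhead, arXiv:cs/0611064.

[17] A. Sridharan and C. E. Koksal, A greedy link scheduler for wireless networks with fading channels, arXiv:1203.2024.

[18] Z. G. Tang, X. Wu and Y. Zhang, Towards a better understanding of randomized greedy matching, arXiv:1907.05135.

## Appendix: Proofs for Theorems 7 and 8

Throughout, $t$ denotes clock time and $\mu_l=x_l\rho_l$. Each proof constructs node multipliers $y_v\ge0$, proves one inequality per link, and sums these using

$$\sum_{e=uv}x_e(y_u+y_v)\le\sum_vy_v. \tag{8}$$

The per-link inequalities are invariant under a change of the unit of clock time. When considering a link $e$, we therefore choose the unit so that $\rho_e=1$ and $\mu_e=x_e$.

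### A. Deleting a Node

For $Z\subset N$, run the greedy scan on $G-Z$ with the same clocks. Let $F^Z(t)$ be the set of its nodes that are still free at time $t$.

*Lemma 10:* Let $v\notin Z$. At all times, $F^Z(t)$ and $F^{Z\cup\{v\}}(t)$ differ in exactly one node. If $G$ is bipartite, that node is either on the side of $v$ and free only in the first run, or on the other side and free only in the second.

*Proof:* Regard $v$ as initially occupied in the second run. Suppose that $z$ is the one node on which the runs disagree. A link not incident to $z$ has the same effect in both runs. A link $zw$ has no effect if $w$ is occupied. Otherwise it is accepted in exactly the run where $z$ is free. The runs then agree on $z$, and $w$ is free only in the other run. ■

Fix a link $e=uv$. Let $\mathcal G$ be the $\sigma$-field generated by the clocks of $G-\{u,v\}$. Let $t_w\le\infty$ be the time at which $w$ is matched in that graph. Put

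$$\xi_u=\min\{T_{uw}:w\ne v,\ T_{uw}<t_w\},$$

with $\min\emptyset=\infty$, and define $\xi_v$ symmetrically. We use two facts.

**(F1)** Given $\mathcal G$, the variables $\xi_u,\xi_v,T_e$ are independent. The link attaining the smallest of them belongs to $M$. In particular, $e\in M$ exactly when $T_e<\xi_u\wedge\xi_v$.

**(F2)** In $G-u$, node $v$ is matched at time $\xi_v$, and before that time $F^u=F^{uv}\cup\{v\}$. At all times, at most one node of $F^{uv}$ is missing from $F^u$. In a bipartite graph, that node is not a neighbor of $u$.

The runs agree outside $\{u,v\}$ until a link at $u$ or $v$ is accepted. This gives (F1) and the first sentence of (F2). The rest is Lemma 10.

For a bounded nonincreasing step function $h\ge0$, define

$$\Phi[h]=\int_0^\infty h(t)^2e^{-\int_0^th}\,dt .$$

Equivalently, $\Phi[h]=E\,h(\tau_h)$, where $\tau_h$ is the time at which $\int_0^th$ reaches a mean-one exponential variable. We use the value zero if that never happens. If $h\ge\tilde h$ are two such functions, then $\tau_h\le\tau_{\tilde h}$. Since $h$ is nonincreasing, it follows that

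$$\Phi[h]\ge\Phi[\tilde h]. \tag{9}$$

### B. Small Link Loads

*Lemma 11:* Let $\theta=(133/144)^2$, so that $\theta>0.853$. Let $R_u,R_v\ge0$ be bounded nonincreasing step functions, and put $s_i(t)=e^{-\int_0^tR_i}$. For every $K>0$,

$$\int_0^Ks_us_v\,dt+\theta\,(\Phi[R_u]+\Phi[R_v])\ge2\theta-3/\sqrt K .$$

*Proof:* Put $s=\min(s_u,s_v)$, $\bar s=\max(s_u,s_v)$ and $z=s/\bar s$. Define

$$\Psi(s,\bar s)=2\sqrt\theta\,s\sqrt{\bar s}\;w(z),\qquad w(z)=1-\frac z{16}-\frac{z^2}{72}.$$

Differentiation gives $s\Psi_s^2+\bar s\Psi_{\bar s}^2=4\theta s\bar s\,H(z)$, where

$$H(z)=\Big(1-\frac z8-\frac{z^2}{24}\Big)^2+z\Big(\frac12+\frac z{32}+\frac{z^2}{48}\Big)^2 .$$

The polynomial $H-1$ has no constant or linear term, and its coefficients of degree three and higher are positive. Thus $(H(z)-1)/z^2$ is increasing for $z>0$. Since $H(1)=(5/6)^2+(53/96)^2<1$, we have $H\le1$ on $[0,1]$.

By the arithmetic-geometric mean inequality, for almost every $t$,

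$$-\frac{d\Psi}{dt}\le\theta\Big(\frac{s'^2}s+\frac{\bar s'^2}{\bar s}\Big)+s\bar s=\theta(R_u^2s_u+R_v^2s_v)+s_us_v .$$

Integrate over $[0,K]$. At time zero, $\Psi=2\sqrt\theta\,w(1)=2\theta$. If $\int_0^Ks_us_v\ge2$, the lemma is immediate. Otherwise $s_u(K)s_v(K)\le2/K$, and at time $K$ we have $\Psi\le2\sqrt{s\bar s}\le3/\sqrt K$. ■

(Theorem 7) *Proof:* Let $\theta$ be as in Lemma 11. Fix a large $K$ and put $J=K^3$. We write $o(1)$ for quantities that tend to zero with $\eta_0$ when $K$ is fixed, uniformly in all other data.

Call $\min\{\rho_l,J/T_l\}$ the *gain* of $l$. Let $I_l$ be the expectation of this gain on the event $l\in M$, and let $I=\sum_lI_l$. Define

$$D_u(t)=\sum_{w}\mu_{uw}\mathbf 1\{w\in F^u(t),\ t<J/\rho_{uw}\},\qquad y_u=\theta\,E\Phi[D_u]+\frac2K\sum_{l\ni u}I_l .$$

*Step 1: the sum of the multipliers.* Expand one factor $D_u$ in $\Phi[D_u]$ as a sum over the links at $u$. With $\rho_e=1$, the term of $e=uv$ is $\mu_e$ times

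$$E\int_0^J\mathbf 1\{t<\xi_v\}\,D_u\,e^{-\int_0^tD_u}\,dt. \tag{10}$$

By (F2), $D_u=\tilde A_u+\mu_e$ for $t<\xi_v\wedge J$, where

$$\tilde A_u(t)=\sum_{w\ne v}\mu_{uw}\mathbf 1\{t<t_w\wedge J/\rho_{uw}\}.$$

Define $\tilde A_v$ symmetrically. By (7) and $\sum_{l\ni v}x_l\le1$,

$$P(\xi_v>t\mid\mathcal G)\le\prod_{w\ne u}\big(1-P(T_{vw}\le t\wedge t_w\wedge J/\rho_{vw}\mid\mathcal G)\big)\le e^{\eta_0-\int_0^t\tilde A_v}.$$

The sum of (10) and its counterpart at $v$ is therefore at most

$$e^{\eta_0}E\int_0^J(\tilde A_u+\tilde A_v+2\mu_e)\,e^{-\int_0^t(\tilde A_u+\tilde A_v+\mu_e)}dt\le e^{\eta_0}(1+\eta_0J).$$

Consequently,

$$\sum_uy_u\le(\theta+o(1))\sum_l\mu_l+4I/K. \tag{11}$$

*Step 2: links of comparable or smaller weight.* Fix $e=uv$ with $\rho_e=1$. Call another link $f$ at $u$ or $v$ *strong* if $\rho_f>K^2$, and *ordinary* otherwise. Put

$$A_u(t)=\sum_{uw\text{ ordinary}}\mu_{uw}\mathbf 1\{t<t_w\wedge K\},\qquad R_u=(A_u-\eta_0K^2)^+,$$

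and define $A_v,R_v$ likewise. An ordinary link has $\mu_f\le\eta_0K^2$ and $J/\rho_f\ge K$. Hence (F2) gives $D_u\ge R_u$, and (9) gives $\Phi[D_u]\ge\Phi[R_u]$. The same holds at $v$.

Define $\xi_u^\circ$ like $\xi_u$, but using only ordinary links. For $t\le K$ and an ordinary link $uw$, let $q_w=P(T_{uw}\le t\wedge t_w\mid\mathcal G)$. By (7),

$$\sum_wq_w\le\int_0^tA_u+\eta_0\le\int_0^tR_u+o(1),\qquad\sum_wq_w^2\le\eta_0(J+1)^2 .$$

With $s_u$ as in Lemma 11, it follows that

$$P(\xi_u^\circ>t\mid\mathcal G)=\prod_w(1-q_w)\ge e^{-\sum_wq_w}-\sum_wq_w^2\ge s_u(t)-o(1).$$

Put $\zeta^\circ=\xi_u^\circ\wedge\xi_v^\circ\wedge K$. Conditional independence and Lemma 11 now give

$$E\zeta^\circ+\theta\,E(\Phi[D_u]+\Phi[D_v])\ge2\theta-3/\sqrt K-o(1). \tag{12}$$

*Step 3: strong links.* Let $\zeta=\xi_u\wedge\xi_v\wedge K$, and let $\mathcal E$ be the event $\zeta<\zeta^\circ$. By (F1) and (7),

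$$I_e/x_e\ge E\zeta-\eta_0\ge E\zeta^\circ-KP(\mathcal E)-\eta_0 .$$

The event $\mathcal E$ is independent of $T_e$, and $P(T_e>K)\ge1/2$ when $\eta_0$ is small. If $\mathcal E$ occurs and $T_e>K$, then a strong link at $u$ or $v$ joins $M$ before time $K$. Its gain is at least $K^2$. Hence

$$\frac2K\Big(\sum_{l\ni u}I_l+\sum_{l\ni v}I_l\Big)\ge KP(\mathcal E).$$

Combining the last two bounds with (12) yields

$$I_e+x_e(y_u+y_v)\ge\big(2\theta-3/\sqrt K-o(1)\big)\mu_e .$$

Sum over $e$ and use (8) and (11). This gives

$$(1+4/K)\,I\ge\big(\theta-3/\sqrt K-o(1)\big)\sum_l\mu_l .$$

Since $\theta>0.853$, it suffices to choose $K$ large and then $\eta_0$ small. ■

### C. Arbitrary Link Loads

(Theorem 8) *Proof:* Let $r_l=P(l\in M)$. Take $(\theta,\kappa)=(0.6,0)$ in the bipartite case and $(\theta,\kappa)=(0.5,0.2)$ in the general case. Define

$$D_u(t)=\sum_w\mu_{uw}\mathbf 1\{w\in F^u(t)\},\qquad y_u=\theta\,E\Phi[D_u]+\kappa\sum_{l\ni u}\mu_lr_l .$$

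*Step 1: the sum of the multipliers.* Fix $e=uv$ with $\rho_e=1$, and write $\mu=\mu_e\in(0,1]$. Put

$$A_u(t)=\sum_{w\ne v}\mu_{uw}\mathbf 1\{t<t_w\},\qquad S(t)=e^{-\int_0^t(A_u+A_v+\mu)},$$

with $A_v$ defined symmetrically. Given $\mathcal G$, the variables $\xi_u,\xi_v,T_e$ have hazard rates $A_u,A_v,\mu$. Thus $r_e=\mu E\int S$ and $\int S\,(A_u+A_v+\mu)=1$. Here and below, integrals without limits run over $[0,\infty)$.

Expanding as in (10), link $e$ contributes $\mu E\int S\,(A_u+\mu)$ to $E\Phi[D_u]$. Its contributions at its two endpoints add up to $\mu(1+r_e)$. Therefore

$$\sum_uy_u=\sum_l\mu_l\big(\theta+(\theta+2\kappa)r_l\big).$$

By (8), the theorem follows once we prove

$$\rho_er_e+x_e(y_u+y_v)\ge\mu_e\big(\beta+\theta+(\theta+2\kappa)r_e\big). \tag{13}$$

*Step 2: reduction to a deterministic integral.* In the general case, let $m_u(t)$ be the largest term of the sum $A_u(t)$, or zero if there is none. In the bipartite case let $m_u=0$. In both cases $R_u=A_u-m_u$ is nonincreasing. Put $\varphi_u(t)=\Phi[R_u(t+\cdot)]$, so that

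$$\varphi_u'=R_u\varphi_u-R_u^2\quad\text{almost everywhere}.$$

By (F2), $D_u$ equals $A_u+\mu$ before $\xi_v$ and is at least $R_u$ afterwards. Apply (9) to this nonincreasing lower bound and average over $\xi_v$. This gives

$$E[\Phi[D_u]\mid\mathcal G]\ge\int S\,\big((A_u+\mu)^2+A_v\varphi_u\big).$$

Next, (F1) gives $r_{uw}\ge\mu_{uw}E\int_0^{t_w}S$ for $w\neq v$. Hence

$$\sum_{l\ni u}\mu_lr_l\ge E\int S\,(\mu^2+m_u^2).$$

Insert these bounds and their counterparts at $v$ into (13). Divide by $\mu$, and use

$$(A_u+\mu)^2+(A_v+\mu)^2=A_u^2+A_v^2+2\mu(A_u+A_v+\mu).$$

It then suffices to prove, for every outcome of $\mathcal G$, that

$$\int S\,Q\ge W_0, \tag{14}$$

where

$$W_0=\beta+\theta-2\theta\mu,\qquad Q_0=1-\theta\mu-2\kappa\mu(1-\mu),$$

$$Q=Q_0+\theta\,(A_u^2+A_v^2+A_u\varphi_v+A_v\varphi_u)+\kappa\,(m_u^2+m_v^2).$$

*Step 3: a sufficient condition in one variable.* Let $W\ge W_0$ be a bounded, nonincreasing $C^1$ function on $[0,\infty)$. Evaluate it at $Y=\varphi_u+\varphi_v$, and put $k=-W'(Y)\ge0$. Differentiation gives

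$$Q+\frac{(SW)'}S=Q_0-\mu W+\sum_{(i,j)}\Big[\theta A_i^2+\kappa m_i^2+kR_i^2-kR_i\varphi_i-A_i(W-\theta\varphi_j)\Big],$$

where $(i,j)$ runs over $(u,v)$ and $(v,u)$.

Let $\tilde k=k$ in the bipartite case and $\tilde k=\kappa k/(\kappa+k)$ in the general case. Then $\kappa m_i^2+kR_i^2\ge\tilde kA_i^2$, and $R_i\le A_i$. Minimizing over $A_i\ge0$ shows that each bracket is at least

$$-\frac{\big((W+k\varphi_i-\theta\varphi_j)^+\big)^2}{4(\theta+\tilde k)} .$$

On the segment $\varphi_u+\varphi_v=Y$ with $\varphi_u,\varphi_v\ge0$, the sum of the two numerators is convex. It is therefore largest at an endpoint. So it is enough to find $W$ such that

$$4(\theta+\tilde k)(Q_0-\mu W)\ge(W+kY)^2+\big((W-\theta Y)^+\big)^2\quad\text{for all }Y\ge0. \tag{15}$$

Indeed, (15) gives $SQ\ge-(SW)'$. Integrating and using $S(\infty)=0$ proves (14).

In both constructions below, $W$ equals $W_0$ from some point on. Beyond that point the left side of (15) is constant and the right side is nonincreasing, so only the initial interval needs checking.

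*Step 4: bipartite graphs.* Put $d=0.22$ and $f=0.77-0.6\mu>0$. Then $W_0=2f-d>0$ and $Q_0=f+0.23$. We need two inequalities:

$$4\theta(Q_0-\mu W_0)-W_0^2-f^2=0.0647-0.516\mu+1.08\mu^2>0, \tag{16}$$

$$0.132\Big(Q_0-\frac{\mu f^2}d-\frac{f^2}{2\theta}\Big)=(f-0.5)^2(f+0.12)+0.002f+0.00036>0. \tag{17}$$

The quadratic in (16) has negative discriminant.

If $f\le d$, take $W\equiv W_0$. Then $W_0\le f$, and (16) implies (15).

If $f>d$, write $z=\theta Y+d$. Take $W=z-d+f^2/z$ for $z\le f$, and $W=W_0$ for $z\ge f$. For $d\le z\le f$ we have

$$\theta+k=\frac{\theta f^2}{z^2},\qquad W-\theta Y=\frac{f^2}z,\qquad W+kY=\frac{f^2}z\Big(2-\frac dz\Big).$$

Condition (15) becomes

$$4\theta(Q_0-\mu W)\ge f^2\big((2-d/z)^2+1\big).$$

As functions of $1/z$, the left side is concave and the right side is convex. It suffices to check the endpoints $z=f$ and $z=d$, which are (16) and (17).

*Step 5: general graphs.* Here $W_0=1.06-\mu$ and $Q_0-\mu W_0=1-1.96\mu+1.4\mu^2$. Put

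$$z=(1-Y/0.27)^+,\qquad W=W_0+0.0405z^2 .$$

Then $k=0.3z$ and $\tilde k\ge0.12z$. For $Y\le0.27$, the left side of (15) is at least

$$4(0.5+0.12z)\,(1-1.96\mu+1.4\mu^2-0.0405\mu z). \tag{18}$$

Both factors are positive, and their product is concave in $z$.

The numbers $W+kY$ and $W-\theta Y$ have sum $2W_0+0.081z-0.135(1-z)$. Their difference lies between $0$ and $0.216(1-z)$. The right side of (15) is therefore at most

$$\tfrac12\big(2W_0+0.081z-0.135(1-z)\big)^2+\tfrac12\big(0.216(1-z)\big)^2, \tag{19}$$

which is convex in $z$. It remains to compare (18) and (19) at the endpoints. Their difference equals

$$0.0065595+0.05\mu+0.8\mu^2\quad\text{at }z=0,$$

$$0.0577995-0.55924\mu+1.472\mu^2\quad\text{at }z=1.$$

The first expression is positive for $\mu\ge0$. The second is positive because its discriminant is negative. This proves (15), and with it the theorem. ■
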